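# Paired semi-random sampling and the sample complexity of sparse Legendre recovery from Fourier coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many Fourier coefficients of a function on $[-1,1]$ are needed to recover it stably when it is approximately $s$-sparse in the first $M$ Legendre polynomials. Stable means that one set of integer frequencies serves all functions, with $l^1$ coefficient error at most a fixed multiple $\gamma\ge4$ of the best $s$-term error. Up to logarithmic factors the answer is $\min\{s^2,\sqrt{sM}\}$, whereas estimates based on asymptotic incoherence give $sM^{1/3}$. If $s$ exceeds a constant depending on $\gamma$ and $s\le M^{1/3-\theta}$ for a fixed $\theta>0$, the exact order is $s^2\log^2M$. The upper bounds are attained by $l^1$ minimization with samples taken in pairs of nearby frequencies. Subtracting neighbouring samples improves the decay of the coherence from $n^{-1/3}$ to $n^{-1/2}$. The lower bounds hold for every set of integer frequencies and every stable decoder.**

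***Index Terms*—Compressed sensing, asymptotic incoherence, semi-random sampling, Legendre polynomials, lower bounds**

## I. Introduction

In many applications of compressed sensing (CS) the signal is a function and the device returns its Fourier coefficients. The user chooses which coefficients to read, but cannot change the type of measurement. For nonperiodic signals a natural reconstruction basis consists of Legendre polynomials. This paper asks how much subsampling that pair of bases permits, a question attributed in [1] to Gröchenig.

### A. The Fourier–Legendre problem

We work in $L^2(-1,1)$, with norm $\|\cdot\|$ and orthonormal bases
$$\psi_j(x)=\tfrac1{\sqrt2}e^{\mathrm i\pi jx}\quad(j\in\mathbb Z),\qquad \varphi_k(x)=\sqrt{k+\tfrac12}\;p_k(x)\quad(k\ge0),$$
where $p_k$ is the Legendre polynomial of degree $k$. The available samples are $\hat f(j)=\langle f,\psi_j\rangle$. The change-of-basis matrix has entries $u_{j,k}=\hat\varphi_k(j)$.

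Adcock, Hansen, Herrholz and Teschke [1, Thm. 16] proved that this matrix has coherence $1$ but is *asymptotically incoherent*:
$$\sup_{j}\ \sup_{k\ge n}|u_{j,k}|=O(n^{-1/3}).\tag{1}$$
They proposed *semi-random sampling*, which takes all low frequencies and a uniformly random subset of the higher ones.

### B. Earlier work

Recovery guarantees for semi-random and multilevel sampling were established in [2], and uniform guarantees in infinite dimensions in [3]. Jones, Adcock and Hansen [4] showed that the exponent in (1), and its analogue for rows, are sharp on slightly oversampled grids.

The local coherence theorems of [5] and [6, Thm. 2.10] recover all $s$-sparse polynomials of degree less than $M$ from about $s\sum_j\max_{k<M}|u_{j,k}|^2$ samples, times logarithmic factors. The coherence estimates turn this into $sM^{1/3}$ times logarithmic factors. Without using sparsity, Finotti and Santacesaria [7] recover all polynomials of degree less than $M$ stably from $O(M\log M)$ random samples. To our knowledge, the best count available from the literature is therefore $\min\{sM^{1/3},M\}$, up to logarithms, and no matching lower bound is known.

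**Remark 1** For *point* samples, Rauhut and Ward [8] remove the coherence of Legendre polynomials by a diagonal preconditioner. Tran and Webster [9] instead use an envelope bound and obtain a count quadratic in $s$. We borrow the idea of preconditioning, but our preconditioner combines different samples.

### C. Key results and outline

Let $m$ be the least number of Fourier coefficients from which every function can be recovered with $l^1$ coefficient error at most $4$ times its best $s$-term error in degrees below $M$. For $M\ge2$ and $1\le s\le M$ we prove
$$c\min\{s^2,\sqrt{sM}\}\le m\le C\min\{s^2\log^2M,\ \sqrt{sM}\log^{3/2}M+s\log^4M\}.$$
If $s\asymp M^a$ with $0\le a<1$ and $a\ne\frac13$, the upper bound improves on $\min\{sM^{1/3},M\}$ by a power of $M$. For fixed $s$ it replaces $M^{1/3}$ by $\log^2M$. The bound $s^2\log^2M$ is sharp up to constants when $s$ exceeds a constant and $s\le M^{1/3-\theta}$. Outside this range a logarithmic gap remains.

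The main theorem is stated in §II and the sampling schemes are given in §III. In §IV we give the improvement of (1) on which they rest, followed by the lower bounds. Appendix A collects facts about special functions, and Appendix B contains the proofs.

## II. Stable recovery

We identify a function with its Legendre coefficients. Thus $\|f\|_1=\sum_k|\langle f,\varphi_k\rangle|$, and $l^1$ is the space of functions for which this is finite. Note that $\|f\|\le\|f\|_1$. Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{\varphi_k:k\in S\}$, and put
$$\sigma_{s,M}(f)=\min\{\|f-P_Sf\|_1:\ S\subseteq\{0,\dots,M-1\},\ |S|\le s\}.$$
We write $\sigma_s(f)$ when the degrees in $S$ are unrestricted. Throughout, $M\ge2$ and $1\le s\le M$ are integers. Constants in $\lesssim$ and $\asymp$ are absolute unless a subscript indicates otherwise.

**Definition 2.** *A finite set $\Omega\subset\mathbb Z$ is $\gamma$-stable of order $(s,M)$ if there is a map $\Phi:\mathbb C^\Omega\to l^1$ such that*
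$$\|f-\Phi(\hat f|_\Omega)\|_1\le\gamma\,\sigma_{s,M}(f)\qquad\text{for all }f\in l^1.$$
*The least size of such a set is denoted by $m_\gamma(s,M)$.*

This is instance optimality in the sense of [10]. No restriction is placed on $\Phi$.

**Theorem 3.** *Let $\gamma\ge4$. Then*
$$\min\{s^2,\sqrt{sM}\}\lesssim_\gamma m_\gamma(s,M)\lesssim\min\{s^2\log^2M,\ \sqrt{sM}\log^{3/2}M+s\log^4M\}.$$
*Moreover, there is $s_0=s_0(\gamma)$ such that, for every $\theta>0$,*
$$m_\gamma(s,M)\asymp_{\gamma,\theta}s^2\log^2M\qquad\text{whenever }s_0\le s\le M^{1/3-\theta}.$$

## III. Semi-random sampling with pairs

### A. The schemes

A *pair* is an element $e=(j,\ell)\in\mathbb Z^2$ with $1\le|\ell|\le|j|/2$. Its measurement
$$\nabla_ef=\hat f(j+\ell)-\hat f(j)$$
costs two samples. Fix $\epsilon\in(0,1)$ and a sufficiently large absolute integer $C_*$, and set
$$L=C_*s,\qquad N=4L^2M.$$
A scheme consists of a deterministic set $\Omega_1$ with weights $v_j$, a set $E$ of pairs, and positive parameters $w$, $\Lambda$ and $(\tau_e)_{e\in E}$.

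*Scheme A (small sparsity).*

- Let $\Omega_1=\{j:|j|\le3L\}$ and $v_j=1$.
- Let $E=\{(j,\ell):2L\le|j|\le N,\ 1\le\ell\le L\}$.
- Let $w=1/L$, $\tau_e=L/|j|$ and $\Lambda=C_*\log(N/\epsilon)$.

*Scheme B (large sparsity).* Put $\Lambda=C_*\log^2N\,\log(N/\epsilon)$, $R=L\Lambda$ and $N_1=4C_*M$. For $j\ge0$ define $j^*=\big\lceil\lfloor\sqrt{jR}\rfloor^2/R\big\rceil$ and $(-j)^*=-j^*$. Then
$$|j-j^*|\le2\sqrt{|j|/R}\le|j|/2.\tag{2}$$

- Let $\Omega_1=\{j^*:|j|\le N_1\}$ and $v_{j'}=\#\{j:|j|\le N_1,\ j^*=j'\}$.
- Let $E=\{(j,j^*-j):|j|\le N_1,\ j^*\neq j\}\cup\{(j,1):2\le|j|\le N\}$.
- Let $w=1$ and $\tau_e=L|\ell|/|j|$.

In either scheme, form $E'\subseteq E$ by selecting each $e$ independently with probability $\pi_e=\min\{1,\Lambda\tau_e\}$. Let $\Omega$ consist of $\Omega_1$ and the frequencies $j,j+\ell$ for $(j,\ell)\in E'$. The preconditioned data
$$Af=\Big(\big(\sqrt{v_j}\,\hat f(j)\big)_{j\in\Omega_1},\ \big(\sqrt{w/\pi_e}\;\nabla_ef\big)_{e\in E'}\Big)$$
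depend only on $\hat f|_\Omega$. Given $z$ with $\|Af-z\|_2\le\eta$, we solve
$$\min_{\xi\in l^1}\|\xi\|_1\quad\text{subject to}\quad\|A\xi-z\|_2\le\eta.\tag{3}$$
As is usual in variable density sampling, noise is measured after preconditioning.

**Theorem 4.** *For either scheme the following holds with probability at least $1-\epsilon$. For all $f\in l^1$, $\eta\ge0$ and $z$ with $\|Af-z\|_2\le\eta$, problem (3) has a minimizer, and every minimizer satisfies*
$$\|\xi-f\|_1\le4\sigma_{s,M}(f)+C\sqrt s\,\eta.$$
*Furthermore, $|\Omega|\lesssim s^2\log M\log(M/\epsilon)$ in Scheme A. In Scheme B, $|\Omega|\lesssim\sqrt{RM}+R\log M$, where $R\asymp s\log^2M\log(M/\epsilon)$.*

### B. Explanation of the schemes

The following picture is informal and is not used in the proofs. The local angular frequency of $\varphi_k$ is about $k/\sqrt{1-x^2}$. It is stationary at $x=0$, and this causes the large entries in (1). Subtracting two samples multiplies $f$ by $e^{-\mathrm i\pi\ell x}-1$, which vanishes at that point.

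The price is a loss of information near the origin. In Scheme A the affected interval has length about $1/L$, which is too short for an $s$-sparse expansion to concentrate on it. In Scheme B the deterministic grid supplies the missing information.

## IV. Estimates for incoherence and sample size

### A. Incoherence of differences

**Theorem 5.** *For all $k\ge0$ and $\ell\ge1$,*
$$\sup_{j\in\mathbb Z}|u_{j+\ell,k}-u_{j,k}|\lesssim\sqrt{\frac{\ell}{k+1}},\tag{4}$$
$$\sum_{|j|\ge2\ell}j^2\,|u_{j+\ell,k}-u_{j,k}|^6\lesssim\ell.\tag{5}$$
*There is an absolute constant $C_0$ such that every pair $e=(j,\ell)$ satisfies*
$$|\nabla_e\varphi_k|\le C_0\sqrt{\frac{|\ell|}{|j|+k}}.\tag{6}$$

Differences of adjacent rows thus have the rate $n^{-1/2}$ that [1] obtains for wavelets.

### B. Lower bounds

Our lower bounds use only the null space condition
$$\|p\|_1\le\gamma\,\sigma_s(p)\quad\text{for every polynomial $p$ of degree $<M$ with }\hat p|_\Omega=0.\tag{7}$$
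A $\gamma$-stable set satisfies (7), because $\Phi(0)=0$. Condition (7) also holds with $\gamma=2$ if $l^1$ minimization over polynomials of degree less than $M$ recovers every $s$-sparse one exactly. Indeed, $P_Sp$ and $P_Sp-p$ have the same samples, so $\|P_Sp\|_1\le\|p-P_Sp\|_1$ whenever $|S|\le s$.

**Theorem 6.** *Let $\gamma\ge1$ and let $\Omega\subset\mathbb Z$ satisfy (7). Then*
$$|\Omega|\gtrsim_\gamma\min\{s^2,\sqrt{sM}\}.$$
*There is $s_0=s_0(\gamma)$ such that, if $s_0\le s\le M^{1/3}$, then also*
$$|\Omega|\gtrsim_\gamma s^2\log^2(2M/s^3).$$

The next result shows that the nearby frequencies in Scheme A cannot be dispensed with.

**Proposition 7.** *There is an absolute constant $\delta>0$ with the following property. Let $\Omega$ satisfy (7), with $|\Omega|\le M/2$ and $s\ge s_0(\gamma)$, and let $J$ be an integer with $s^3\le J\le\delta M/2$. If distinct points of $\Omega\cap[J,2J)$ are at least $J^{1/3}$ apart, then*
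$$|\Omega\cap[J,2J)|\gtrsim_\gamma s^{3/2}J^{1/6}.$$

**Remark 8** Fix $\gamma$ and $s\ge s_0$, and let $J=\lfloor\delta M/2\rfloor$. Suppose a scheme takes $o(M^{1/6})$ samples in total and draws those in $[J,2J)$ uniformly at random. These are $J^{1/3}$-separated with probability $1-o(1)$, so (7) fails with probability $1-o(1)$. Scheme A needs only $O(\log^2M)$ samples.

## Appendix A. Legendre polynomials and Bessel functions

Bernstein's inequality [11, Thm. 7.3.3] gives
$$|\varphi_k(x)|\le(1-x^2)^{-1/4}.\tag{8}$$
The functions $(1-x^2)^{r/2}\varphi_k^{(r)}$, $k\ge r$, are orthogonal, with squared norms $(k+r)!/(k-r)!\le(k(k+1))^r$. Hence
$$\|(1-x^2)^{r/2}g^{(r)}\|\le M^r\|g\|\qquad\text{if }\deg g<M.\tag{9}$$

The operator $\mathcal Df=-(1-x^2)f''+2xf'$ is symmetric on $C^2[-1,1]$, and $\mathcal D\varphi_k=k(k+1)\varphi_k$. If $|k-K|\ge1$, then $|k(k+1)-K^2|\ge K|k-K|/2$. By Cauchy–Schwarz, for $f\in C^2[-1,1]$ and $K,r\ge1$,
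$$\sum_{|k-K|>r}|\langle f,\varphi_k\rangle|\lesssim\frac{\|(\mathcal D-K^2)f\|}{K\sqrt r},\qquad \sum_{|k-K|\le r}|\langle f,\varphi_k\rangle|\lesssim\sqrt r\,\|f\|.\tag{10}$$

We have $u_{0,0}=1$ and $u_{j,0}=0$ for $j\neq0$. For $k\ge1$ put $\nu=k+\frac12$ and $\kappa=\sqrt{k(k+1)}$. The classical formula for the Fourier transform of $p_k$ (see [1, App. B]) reads
$$u_{j,k}=(-\mathrm i)^kF(\pi j),\qquad F(t)=\sqrt{\pi\nu/t}\,J_\nu(t),$$
where $F$ is extended to $\mathbb R$ with the parity of $k$. Bessel's equation becomes
$$(tF)''=-(1-\kappa^2/t^2)\,tF.\tag{11}$$
We use three published bounds, valid for $t\ge0$ and $\nu>\frac12$:
$$|J_\nu(t)|\le\nu^{-1/3},\qquad |t^2-\nu^2+\tfrac14|^{1/4}|J_\nu(t)|\le1,\qquad |J_\nu(t)|\le\frac{(t/2)^\nu}{\Gamma(\nu+1)}.$$
The first is due to Landau [12], the second to Krasikov [13, Thm. 5], and the third is classical [13, (8)].

**Lemma 9.** *Let $k\ge1$ and $\Delta(t)=|t-\kappa|+\nu^{1/3}$. Then $|F(t)|\lesssim(\nu\Delta(t))^{-1/4}$ for all $t\ge0$, and $|F(t)|\lesssim\sqrt\nu/t$ for $t\ge2\nu$.*

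*Proof:* For $t\ge2\nu$, Krasikov's bound gives the second estimate, which implies the first. On $[\nu/2,2\nu]$ take the smaller of Landau's and Krasikov's bounds. For $t\le\nu/2$, the third bound and $\Gamma(\nu+1)\ge(\nu/e)^\nu$ give $|F(t)|\lesssim(e/4)^k\lesssim\nu^{-1/2}$. ∎

## Appendix B. Proofs

### A. Incoherence

*Proof of Theorem 5:* The case $k=0$ is immediate, so let $k\ge1$. For (4) it suffices to show that
$$|F(t)-F(t')|\lesssim\sqrt{h/\nu}\qquad\text{whenever }h=|t-t'|\ge1.$$
If $h\ge\nu^{1/3}/10$, this follows from $\sup|F|\lesssim\nu^{-1/3}$. If neither $|t|$ nor $|t'|$ lies in $[\nu/2,2\nu]$, both values are $O(\nu^{-1/2})$. By symmetry we may therefore assume that $h<\nu^{1/3}/10$ and $t\in[\nu/2,2\nu]$.

Put $\lambda=\sqrt{\nu/\Delta(t)}\le\nu^{1/3}$. For $|x-t|\le\nu^{1/3}/2$ we have $x\asymp\nu$ and $\Delta(x)\asymp\Delta(t)$. Consequently
$$|F(x)|\lesssim\sqrt{\lambda/\nu},\qquad|1-\kappa^2/x^2|\lesssim\lambda^{-2}.$$
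The first bound settles the case $h\ge\lambda/2$.

Otherwise consider $G(x)=xF(x)$ on the interval $|x-t|\le\lambda/2$. By (11),
$$\sup|G'|\le\tfrac2\lambda\sup|G|+\lambda\sup|G''|\lesssim\sqrt{\nu/\lambda}.$$
Thus $|F'|=|G'-F|/x\lesssim(\lambda\nu)^{-1/2}$ on this interval, and $|F(t)-F(t')|\lesssim h(\lambda\nu)^{-1/2}\le\sqrt{h/\nu}$. This proves (4).

Estimate (6) follows from (4) when $\pi|j|\le4\nu$. When $\pi|j|>4\nu$, Lemma 9 bounds both entries by a multiple of $\sqrt\nu/|j|\lesssim(|j|+k)^{-1/2}$.

For (5), bound each difference both by (4) and by twice the larger of its two entries. Since $|j|\le2|j+\ell|$, the sum is at most a constant times
$$\sum_{j\ge1}j^2\min\{\ell/\nu,\ F(\pi j)^2\}^3.$$
The terms with $\pi j\ge2\nu$ contribute at most a multiple of $\nu^3\sum_{\pi j\ge2\nu}j^{-4}\lesssim1$. As $\Delta(t)\ge1+|t-\kappa|$, the other terms contribute at most a multiple of
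$$\nu^{-1}\int_0^\infty\min\{\ell^3,(\nu/x)^{3/2}\}\,dx=3\ell.\qquad∎$$

### B. The recovery guarantee

The next lemma applies Maurey's empirical method at each dyadic amplitude, following Bourgain [14] and Haviv and Regev [15]; see also [6], [16]. The additional $L^q$ hypothesis makes the costs of the amplitudes geometrically summable, so only one logarithm appears when $q$ is fixed.

**Lemma 10.** *Let $E$ be a finite set with weights $\tau_e>0$. Let $q\ge2$, $B\ge1$, $n\in\mathbb N$ and $\epsilon\in(0,1)$. Suppose that $a_k:E\to[-1,1]$, $k\ge0$, satisfy*
$$\sum_e\tau_e|a_k(e)|^q\le B^q\quad(k<n),\qquad\sum_e(1+\tau_e)a_k(e)^2\le1\quad(k\ge n).$$
*Let $\Lambda\ge q^2\log(4n/\epsilon)$, and select each $e$ independently with probability $\pi_e=\min\{1,\Lambda\tau_e\}$. Let $\mu$ give mass $\tau_e$ to every $e$, and let $\mu'$ give mass $\tau_e/\pi_e$ to every selected $e$. With probability at least $1-\epsilon$, all summable complex sequences $(h_k)$ satisfy*
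$$\|y\|_{L^2(\mu)}\lesssim\|y\|_{L^2(\mu')}+B\sum_k|h_k|,\qquad\text{where }y=\sum_kh_ka_k.$$

*Proof:* Since $\tau_e/\pi_e\le1+\tau_e$, each $a_k$ with $k\ge n$ has norm at most $1$ in both spaces. These terms can be removed by the triangle inequality. Taking real and imaginary parts and rescaling, it suffices to treat $y$ in the convex hull of $\mathcal A=\{\pm a_k:k<n\}$. In particular $|y|\le1$.

For fixed $g:E\to[0,1]$ and $t>0$, each of the inequalities
$$\int g\,d\mu'\le2\int g\,d\mu+\frac t\Lambda,\qquad\int g\,d\mu\le2\int g\,d\mu'+\frac{2t}\Lambda\tag{12}$$
fails with probability at most $e^{-t}$. Indeed, points with $\pi_e=1$ have the same mass under both measures. For the other points apply the exponential Markov inequality, using $e^x-1\le2x$ and $1-e^{-x}\ge x/2$ on $[0,1]$.

For $r\ge1$ let $\mathcal V_r$ be the set of averages of $n_r$ elements of $\mathcal A$, with repetition allowed, where
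$$n_r=\lceil16B^2q\,4^{r(1-1/q)}\rceil.$$
Put $t_r=n_r\log(2n)+\log(2^{r+1}/\epsilon)$. By (12) and a union bound, with probability at least $1-\epsilon$ we have both $\int|a_k|^q\,d\mu'\le3B^q$ for all $k<n$ and
$$\mu(|v|\ge2^{-r})\le2\mu'(|v|\ge2^{-r})+2t_r/\Lambda\qquad(r\ge1,\ v\in\mathcal V_r).\tag{13}$$
Fix such an outcome.

Let $v$ be the average of $n_r$ independent $\mathcal A$-valued random variables with mean $y$. Symmetrization and Khintchine's inequality give
$$\mathbb E\int|y-v|^q\,d(\mu+\mu')\le\big(2\sqrt{q/n_r}\big)^q\cdot4B^q.$$
By Markov's inequality, some $v\in\mathcal V_r$ satisfies
$$(\mu+\mu')\big(|y-v|>2^{-r-1}\big)\le4\cdot2^r.$$
Together with (13), this yields
$$\mu(|y|>2^{1-r})\le2\mu'(|y|\ge2^{-r-1})+8\cdot2^r+2t_r/\Lambda.$$
Multiplying by $4^{-r}$ and summing over $r\ge1$, we obtain
$$\int y^2\,d\mu\lesssim\int y^2\,d\mu'+1+\Lambda^{-1}\sum_r4^{-r}t_r.$$
Finally, $\sum_r4^{-r/q}\lesssim q$, so $\sum_r4^{-r}t_r\lesssim B^2q^2\log(4n/\epsilon)\le B^2\Lambda$. ∎

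*Proof of Theorem 4:* In Steps 1 and 2 the implied constants do not depend on $C_*$. Put
$$Q(f)=w\sum_{e\in E}|\nabla_ef|^2.$$

*Step 1: subsampling the pairs.* For $e=(j,\ell)\in E$ define the real numbers
$$a_k(e)=\mathrm i^kC_0^{-1}\sqrt{Lw/\tau_e}\;\nabla_e\varphi_k.$$
In both schemes (6) gives $a_k(e)^2\le|j|/(|j|+k)$. Also $|j|\le N$ and $\sum_e(1+\tau_e)\le8NL\le N^2$. Hence $|a_k|\le1$, and the second hypothesis of Lemma 10 holds with $n=N^3$.

In Scheme A, (5) gives
$$\sum_e\tau_ea_k(e)^6\lesssim L^{-2}\sum_{\ell=1}^L\sum_{|j|\ge2L}j^2|u_{j+\ell,k}-u_{j,k}|^6\lesssim1,$$
so we take $q=6$ and $B\lesssim1$. In Scheme B we take $q=2\log N$ and $B=3$, which is allowed because $\sum_e\tau_e\le N^2\le3^q$.

For large $C_*$, the lemma applies with $\epsilon/2$ in place of $\epsilon$. Taking $h_k=(-\mathrm i)^k\langle f,\varphi_k\rangle$, we find that with probability at least $1-\epsilon/2$,
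$$Q(f)^{1/2}\lesssim\|Af\|_2+\|f\|_1/\sqrt L\qquad\text{for all }f\in l^1.\tag{14}$$

*Step 2: a robust null space property.* Assume (14). We claim that
$$\|P_Sf\|\lesssim\|Af\|_2+\|f\|_1/\sqrt L\tag{15}$$
for all $f\in l^1$ and all $S\subseteq\{0,\dots,M-1\}$ with $|S|\le s$. It suffices to bound $|\langle f,g\rangle|$ for $g=P_Sg$ with $\|g\|=1$. Such a $g$ has $\|g\|_1\le\sqrt s$.

Let $\Pi_n$ be the projection onto the frequencies $|j|\le n$, and let $\Pi_n^\perp=I-\Pi_n$. The second estimate of Lemma 9 gives
$$\|\Pi_{N/2}^\perp g\|\le\sqrt s\max_{k<M}\|\Pi^\perp_{N/2}\varphi_k\|\lesssim\sqrt{sM/N}\le L^{-1/2}.\tag{16}$$

For Scheme A let $d(x)=L^{-1}\sum_{\ell=1}^Le^{-\mathrm i\pi\ell x}$. Then $|d(x)|\le\min\{1,1/(L|x|)\}$ on $[-1,1]$, and
$$\langle f,g\rangle=\langle(1-d)f,(1+\bar d)g\rangle+\langle d^2f,g\rangle.$$
By (8), the last term has modulus at most
$$\|f\|_1\|g\|_1\int_{-1}^1\frac{|d(x)|^2}{\sqrt{1-x^2}}\,dx\lesssim\frac{\sqrt s}{L}\|f\|_1.$$
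The $j$th Fourier coefficient of $(1-d)f$ is $L^{-1}\sum_{\ell=1}^L(\hat f(j)-\hat f(j+\ell))$. Therefore
$$\|\Pi_N((1-d)f)\|^2\le Q(f)+4\sum_{|j|\le3L}|\hat f(j)|^2\le Q(f)+4\|Af\|_2^2.$$
We have $\|(1+\bar d)g\|\le2$ and $\|(1-d)f\|\le2\|f\|_1$. Since $d$ has degree $L\le N/2$, also $\|\Pi_N^\perp((1+\bar d)g)\|\le2\|\Pi^\perp_{N/2}g\|$. Split the first inner product at frequency $N$ and use (14) and (16). This gives (15).

For Scheme B, writing $\hat f(j)=\hat f(j^*)+(\hat f(j)-\hat f(j^*))$ gives the first of the two bounds
$$\|\Pi_{N_1}f\|^2\le2\|Af\|_2^2+2Q(f),\qquad\|\Pi_N((1-e^{-\mathrm i\pi x})f)\|^2\le Q(f)+4\|\Pi_{N_1}f\|^2.\tag{17}$$
The second comes from the pairs $(j,1)$.

Let $\chi$ be the indicator of $[-\frac38,\frac38]$ convolved with $M$ copies of the uniform probability density on $[-\frac1{8M},\frac1{8M}]$. Then $\chi=1$ on $[-\frac14,\frac14]$, and $\chi$ is supported in $[-\frac12,\frac12]$. Moreover $\|\chi^{(r)}\|_\infty\le(8M)^r$ for $r\le M$, and $\|\chi'\|^2\le16M$. The 2-periodic function $\omega=(1-\chi)/(1-e^{\mathrm i\pi x})$ thus satisfies $\|\omega\|_\infty\le2$ and $\|\omega'\|\lesssim\sqrt M$. We have
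$$\langle f,g\rangle=\langle f,\chi g\rangle+\langle(1-e^{-\mathrm i\pi x})f,\omega g\rangle.\tag{18}$$
By (9) and the Leibniz rule, $\|(\chi g)^{(M)}\|\le(10M)^M$. Hence
$$\|\Pi_{N_1}^\perp(\chi g)\|\le\Big(\frac{10M}{\pi N_1}\Big)^M\le C_*^{-M}\le\frac1L.$$
Next, $\|\Pi_{N/2}^\perp\omega\|_\infty\lesssim N^{-1/2}\|\omega'\|$, so (16) gives
$$\|\Pi_N^\perp(\omega g)\|\le2\|\Pi_{N/2}^\perp g\|+\|\Pi_{N/2}^\perp\omega\|_\infty\lesssim L^{-1/2}.$$
Split the two inner products in (18) at frequencies $N_1$ and $N$ respectively. Then (14) and (17) give (15).

*Step 3: recovery.* Fix $C_*$ so large that (15) implies
$$\|P_Sh\|_1\le\tfrac14\|h\|_1+C\sqrt s\,\|Ah\|_2\qquad(h\in l^1).$$
The finitely many rows of $A$ are square summable, so the feasible set of (3) is weak-$*$ closed in $l^1$. It contains $f$, and a minimizer $\xi$ exists by weak-$*$ compactness.

Let $h=\xi-f$, so that $\|Ah\|_2\le2\eta$, and let $S$ attain $\sigma_{s,M}(f)$. From $\|\xi\|_1\le\|f\|_1$ we get
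$$\|h\|_1\le2\|P_Sh\|_1+2\sigma_{s,M}(f)\le\tfrac12\|h\|_1+4C\sqrt s\,\eta+2\sigma_{s,M}(f).$$
Rearranging gives the error bound.

*Step 4: counting.* With probability at least $1-\epsilon/2$ we have $|E'|\le2\sum_e\pi_e+\log(2/\epsilon)$. Note that $\log N\asymp\log M$. In Scheme A, $|\Omega_1|\lesssim s$ and $\sum_e\pi_e\lesssim\Lambda L^2\log N$. In Scheme B, $|\Omega_1|\le2\sqrt{RN_1}+1$, and (2) gives
$$\sum_e\pi_e\lesssim\sqrt R\sum_{j=1}^{N_1}j^{-1/2}+R\log N\lesssim\sqrt{RM}+R\log M.$$
Since $|\Omega|\le|\Omega_1|+2|E'|$, the theorem follows. ∎

### C. The lower bounds

Let $\Omega$ satisfy (7). Then $|\Omega|\ge s$, since otherwise a nonzero polynomial of degree less than $s$ would have vanishing samples. This proves the first bound of Theorem 6 for bounded $s$. Both bounds are immediate if $|\Omega|>M/2$. We therefore assume from now on that $|\Omega|\le M/2$ and $M\ge s\ge s_0$, with $s_0$ sufficiently large in terms of $\gamma$.

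We first transfer (7) to trigonometric polynomials, that is, to finite linear combinations of the $\psi_j$.

**Lemma 11.** *There is an absolute $\delta\in(0,\frac12]$ such that $\|g\|_1\le2\gamma\sigma_s(g)$ for every trigonometric polynomial $g$ of degree at most $\delta M$ with $\hat g|_\Omega=0$.*

*Proof:* Let $j\notin\Omega$ with $|j|\le\delta M$, and put $n=\lfloor M/2\rfloor$. Let $H$ be the polynomial of degree less than $2n$ that matches $\psi_j$ and its first $n-1$ derivatives at $\pm1$. For $|z|\le2<\rho$, Hermite's formula gives
$$|\psi_j(z)-H(z)|=\bigg|\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{(z^2-1)^n\psi_j(\zeta)}{(\zeta^2-1)^n(\zeta-z)}\,d\zeta\bigg|\le\frac{\rho}{\rho-2}\Big(\frac5{\rho^2-1}\Big)^ne^{\pi\delta\rho M}.$$
This is at most $32^{-M}$ if $\rho$ is a large absolute constant and $\delta=1/(\pi\rho)$. By Cauchy's estimates,
$$|(\psi_j-H)^{(r)}|\le M^r32^{-M}\quad\text{on }[-1,1],\qquad r\le M.$$

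Define the polynomial
$$H_j=\prod_{j'\in\Omega}\frac{\frac{d}{dx}-\mathrm i\pi j'}{\mathrm i\pi(j-j')}\;H.$$
We have $H^{(r)}(1)=H^{(r)}(-1)$ for $r<n$, and $|\Omega|\le n$. Integration by parts therefore shows that $\hat H_j|_\Omega=0$. The differential operator fixes $\psi_j$. Each distance $|j-j'|$ occurs at most twice, so
$$\prod_{j'\in\Omega}\frac{M+\pi|j'|}{\pi|j-j'|}\le\prod_{j'\in\Omega}\Big(1+\frac M{|j-j'|}\Big)\le\binom{2M}{M}^2\le16^M.$$
Hence $\psi_j-H_j$ and its first two derivatives are bounded by $M^22^{-M}$. By (10) with $K=r=1$, we get $\|\psi_j-H_j\|_1\lesssim M^22^{-M}$.

Now let $p=\sum_j\hat g(j)H_j$, summed over the spectrum of $g$. Then $\deg p<M$ and $\hat p|_\Omega=0$. Since $|\hat g(j)|\le\|g\|_1$ and $M$ is large,
$$\|p-g\|_1\le CM^32^{-M}\|g\|_1\le\|g\|_1/(4\gamma).$$
By (7), $\|g\|_1\le\gamma\sigma_s(g)+(1+\gamma)\|p-g\|_1$, and the lemma follows. ∎

Call a trigonometric polynomial $f$ a *packet centred at* $j\in\mathbb N$ if
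$$\|f\|_1=1,\qquad\sum_{|k-\pi j|>s/8}|\langle f,\varphi_k\rangle|\le\frac1{8\gamma}.$$
It has *width* $W$ if its Fourier spectrum lies in $[j-W,j+W]$. The next lemma localizes the quotient space volume argument of [17] to a band of frequencies.

**Lemma 12.** *If $f$ is a packet and $g$ is as in Lemma 11, then $\|f-g\|_1\ge1/(6\gamma)$. If an interval $I\subseteq[0,\delta M]$ contains the spectra of $r\ge1$ packets whose centres are pairwise at least $s$ apart, then $|\Omega\cap I|\gtrsim_\gamma\log(1+r)$.*

*Proof:* Let $h$ be a packet, or the difference of two packets with centres at least $s$ apart. Then $\|h\|_1\ge1$ and $\sigma_s(h)\le1/(4\gamma)$. By Lemma 11,
$$1-\|h-g\|_1\le\|g\|_1\le2\gamma\Big(\frac1{4\gamma}+\|h-g\|_1\Big).$$
Thus $\|h-g\|_1\ge1/(6\gamma)$.

Equip the trigonometric polynomials with spectrum in $I$ with the norm $\|\cdot\|_1$, and take the quotient by those with spectrum in $I\setminus\Omega$. This space has real dimension $2|\Omega\cap I|$. The packets and the origin give $r+1$ points of its unit ball at mutual distance at least $1/(6\gamma)$. Comparing volumes gives $r+1\le(1+12\gamma)^{2|\Omega\cap I|}$. ∎

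We construct packets as approximate eigenfunctions of $\mathcal D$. Let
$$V_n(x)=c_n\Big(\frac{\sin(\pi nx/2)}{\sin(\pi x/2)}\Big)^4,\qquad\int_{-1}^1V_n=1,$$
be the Jackson kernel. It has degree $2n-2$, and $0\le V_n(x)\lesssim n(1+n|x|)^{-4}$ on $[-1,1]$. Hence
$$\int_{-1}^1|x|^aV_n\,dx\lesssim n^{-a},\qquad\|V_n^{(a)}\|\lesssim n^{a+1/2}\quad(a=0,1,2),\qquad\|x^2V_n\|\lesssim n^{-3/2}.$$
For $K=\pi j\ge n$ put $G_{n,j}=\sqrt2\,V_ne^{\mathrm iKx}$, so that $\hat G_{n,j}(j)=1$. Direct differentiation gives
$$(\mathcal D-K^2)G_{n,j}=-\sqrt2e^{\mathrm iKx}\big[(1-x^2)(V_n''+2\mathrm iKV_n')+K^2x^2V_n\big]+2xG_{n,j}'.$$
Therefore
$$\|G_{n,j}\|\lesssim\sqrt n,\qquad\|(\mathcal D-K^2)G_{n,j}\|\lesssim K\sqrt n\,(n+K/n^2).\tag{19}$$

**Lemma 13.** *There are $c_1>0$ and $C_1\ge1$, depending only on $\gamma$, such that:*

*(a) if $s\le j\le c_1s^3$, there is a packet centred at $j$ of width $C_1\sqrt{j/s}$;*

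*(b) if $j\ge s^3$, there is a packet centred at $j$ of width $C_1j/s^2$ whose Fourier coefficients have modulus at most $C_1\sqrt{s/j}$.*

*Proof:* Write $K=\pi j$.

(a) Let $G=G_{n,j}$ with $n=\lceil B\sqrt{j/s}\rceil$, where $B=B(\gamma)\ge1$ is chosen below. For large $s_0$ we have $n\le K$. For $1\le t\le K/2$, Lemma 9 gives
$$\sum_{|k-K|\le t}|u_{j,k}|^2\lesssim\sqrt{t/K},\qquad\sup_{|k-K|>t}|u_{j,k}|\lesssim(Kt)^{-1/4}.$$
Here we use its first estimate when $\nu\ge K/2$ and its second otherwise. Consequently
$$1=\Big|\sum_ku_{j,k}\langle G,\varphi_k\rangle\Big|\lesssim(t/K)^{1/4}\sqrt n+(Kt)^{-1/4}\|G\|_1.$$
Take $t=cK/n^2$ with a small absolute $c$. This is admissible, since $t\gtrsim s/B^2$ and $s_0$ is large. We obtain $\|G\|_1\gtrsim\sqrt{K/n}$. By (10) and (19),
$$\frac1{\|G\|_1}\sum_{|k-K|>s/8}|\langle G,\varphi_k\rangle|\lesssim\frac{n^2}{\sqrt{Ks}}+\frac{\sqrt K}{n\sqrt s}\lesssim B^2\sqrt{c_1}+\frac1B.$$
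Choose $B$ large and then $c_1$ small. Then $G/\|G\|_1$ is the required packet.

(b) Let $b=\beta s$, where $\beta=\beta(\gamma)\in(0,1]$ is chosen below. Then $K\ge b^3$, and $b\ge2$ for large $s_0$. Fix $\chi\in C_c^\infty(\frac14,1)$ with $\chi(\frac12)=1$, and extend
$$f_0(x)=\chi(bx)\,e^{\mathrm iK\arcsin x}$$
2-periodically from $[-1,1]$. For $n=\lceil CK/b^2\rceil$, with $C$ a large absolute constant, put
$$f(x)=\int_{-1}^1V_n(t)e^{\mathrm iKt}f_0(x-t)\,dt.$$
The spectrum of $f$ lies in $[j-2n,j+2n]$.

The periodic function $e^{-\mathrm iKx}f_0(x)$ has modulus $1$ at $x_0=1/(2b)$. Its Lipschitz constant is $O(b+K/b^2)=O(K/b^2)$. The first moment bound for $V_n$ gives $|f(x_0)|\ge\frac12$ when $C$ is large. By (8), $\|f\|_1\ge\frac14$.

Write $\mathcal D-K^2=T+2x\frac d{dx}$, where $Tg=-(1-x^2)g''-K^2g$. In $Tf_0$ the terms of order $K^2$ cancel, leaving $|Tf_0|\lesssim Kb$ on a set of length at most $1/b$. Thus
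$$\|Tf_0\|\lesssim K\sqrt b,\qquad\|f_0'\|\lesssim K/\sqrt b,\qquad\|f_0''\|\lesssim K^2/\sqrt b.$$
If $x,x'\in[-1,1]$ and $x'\equiv x-t\pmod 2$, then
$$\big[T(f_0(\cdot-t))\big](x)=(Tf_0)(x')+(x^2-x'^2)f_0''(x').$$
Here $\big||x|-|x'|\big|\le|t|$, and $|x'|\le1/b$ wherever $f_0''(x')\ne0$. At such points $|x^2-x'^2|\le|t|(2/b+|t|)$. Integrating against $V_n$ gives
$$\|(\mathcal D-K^2)f\|\lesssim K\sqrt b+\frac{K^2}{\sqrt b}\Big(\frac1{bn}+\frac1{n^2}\Big)\lesssim K\sqrt b.$$
By (10), $\sum_{|k-K|>s/8}|\langle f,\varphi_k\rangle|\lesssim\sqrt\beta$. For small $\beta$, the function $f/\|f\|_1$ is therefore a packet of the stated width.

Finally, for any $j'$ the phase $K\arcsin x-\pi j'x$ has second derivative at least $K/(4b)$ on $[1/(4b),1/b]$. The amplitude $\chi(bx)$ has total variation $O(1)$. Van der Corput's second derivative estimate [18, Ch. VIII] gives $|\hat f(j')|\le|\hat f_0(j')|\lesssim\sqrt{b/K}$. ∎

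*Proof of Theorem 6:* Let $c=\frac12\min\{\delta,c_1\}$ and $J=\lfloor c\min\{M,s^3\}\rfloor$. If $J<s$, then $|\Omega|\ge s\ge\sqrt{cs\min\{M,s^3\}}$, which is the first bound.

Otherwise put $W=\lceil C_1\sqrt{2J/s}\rceil$. The band $[J,2J)$ contains $\gtrsim_\gamma\sqrt{Js}$ disjoint intervals $[j-W,j+W]$ with $j$ an integer. By Lemmas 12 and 13(a), each of them meets $\Omega$. This proves the first bound in the remaining case.

For the second bound, let $J$ be any integer with $s^3\le J\le\delta M/2$, and put $W=\lceil2C_1J/s^2\rceil$. The band $[5J/4,7J/4]$ contains a family $\mathcal I_J$ of $\gtrsim_\gamma s^2$ disjoint intervals, each consisting of $3W$ consecutive integers. The middle third of each contains at least $W/s\ge J/s^3$ integers that are pairwise at least $s$ apart. Lemmas 12 and 13(b) give
$$|\Omega\cap[J,2J)|\gtrsim_\gamma s^2\log(1+J/s^3).$$
If $s^3\le\delta M/2$, summing over $J=2^as^3\le\delta M/2$, $a\ge0$, gives $|\Omega|\gtrsim_\gamma s^2\log^2(2M/s^3)$. If $\delta M/2<s^3\le M$, the logarithm is bounded and the first bound suffices. ∎

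*Proof of Proposition 7:* Take $\delta$ from Lemma 11. Let $I\in\mathcal I_J$, and let $f$ be a packet from Lemma 13(b) with spectrum in $I$. Put $n=\lceil J^{1/3}/2\rceil$. For $j\in\Omega\cap I$, the spectrum of $G_{n,j}$ lies in $[J,2J)$ and meets $\Omega$ only at $j$. Hence
$$g=f-\sum_{j\in\Omega\cap I}\hat f(j)\,G_{n,j}$$
has degree at most $\delta M$ and satisfies $\hat g|_\Omega=0$. By (19) and (10) with $r=n$, we have $\|G_{n,j}\|_1\lesssim J^{1/3}$. Lemma 12 now gives
$$\frac1{6\gamma}\le\|f-g\|_1\lesssim_\gamma|\Omega\cap I|\,\sqrt{s/J}\;J^{1/3}.$$
Thus $|\Omega\cap I|\gtrsim_\gamma J^{1/6}/\sqrt s$. Sum over $I\in\mathcal I_J$. ∎

*Proof of Theorem 3:* Theorem 4 with $\epsilon=\frac12$ and $\eta=0$ provides $4$-stable sets of both stated sizes. Every $\gamma$-stable set satisfies (7), so Theorem 6 gives the lower bounds. For the last assertion, note that $\log(2M/s^3)\ge3\theta\log M$ when $s\le M^{1/3-\theta}$. ∎
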